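# Quadratic and Subquadratic Width for Training Deep ReLU Networks on Separated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent from Gaussian initialization fits any $n$ separated training points with a sufficiently wide deep ReLU network. Zou and Gu (2019) proved this for width $\tilde\Omega(n^8)$, and for width $\tilde\Omega(n^{17}/B^4)$ in the case of stochastic gradient descent with batch size $B$. In the same setting, we show that width $\tilde\Omega(n^2)$ suffices for both algorithms and every batch size, and that both reach loss $\epsilon$ in $\tilde O(n\log(1/\epsilon))$ iterations. The dependence on depth, separation and output dimension is no worse than before. With at least two hidden layers and a sufficiently small step size, gradient descent already succeeds at width $\tilde\Omega(n^{3/2})$. The proofs rest on (a) a spectral norm bound for the matrix of activation changes, and (b) a gradient lower bound that does not require the Jacobian to stay close to its initial value.

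## 1 Introduction

Wide neural networks trained by gradient descent (GD) or stochastic gradient descent (SGD) can fit arbitrary labels, although the loss is neither convex nor smooth. Li and Liang (2018) and Du et al. (2019) proved convergence for two-layer ReLU networks. Allen-Zhu et al. (2019) treated networks with $L$ hidden layers and $k$ outputs, assuming that the $n$ inputs are at mutual distance at least $\phi$. Zou and Gu (2019) lowered the required width to $\tilde\Omega(kn^8L^{12}/\phi^4)$.

Later results with smaller width change the setting.

- Nguyen (2021) needs one layer of width $\tilde\Omega(n^3)$. His result is for random data, constant depth, and a trained output layer with reduced initial variance. He also obtains linear width from special starting points.
- Noy et al. (2021) obtain $\tilde\Omega(kn^2L)$ by training a surrogate network whose activation patterns are frozen.
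- Tsipory et al. (2026) use width at least quadratic in $n$ for Langevin dynamics with smooth activations.
- For two layers, Munteanu et al. (2022) obtain quadratic width by initializing neurons in cancelling pairs. Polaczyk and Cyranka (2022) obtain $\tilde\Omega(n^{5/4})$ for random data, with both layers trained and an unquantified step size.

There has also been progress on the least eigenvalue of the two-layer kernel (Karhadkar et al., 2024). It is now known to be $\Omega(\phi/\sqrt{\log n})$ (Song, 2026; see also Becchetti et al., 2026). Inserting this bound into the two-layer theorem of Oymak and Soltanolkotabi (2020) gives worst-case width $\tilde\Omega(n^4/\phi^4)$. The eigenvalue bound is tight, so going further requires a better perturbation analysis.

We give such an analysis for the network, initialization, algorithms and data assumptions of Zou and Gu. Write $\gamma\asymp\min\{\phi,1/L\}$. Our contributions are the following.

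- At width $\tilde\Omega(kn^2L^6/\gamma^4)$, GD reaches loss $\epsilon$ in $\tilde O\big(n(L\gamma)^{-1}\log(1/\epsilon)\big)$ iterations.
- SGD satisfies the same bounds for every batch size, including batch size one.
- If $L\ge2$, width $\tilde\Omega(kn^{3/2}L^8/\gamma^7)$ suffices for GD with a sufficiently small step size. To our knowledge, this is the first subquadratic guarantee for deep ReLU networks with square loss, standard initialization and arbitrary separated data.

**Table 1.** Guarantees for GD on arbitrary separated data, with logarithmic factors omitted. Rows marked † have $k=1$ and use the eigenvalue bound of Song (2026). Our rows use $\gamma=\Omega(\phi/L)$.

| | Width | Iterations | Deep? |
|---|---|---|---|
| Allen-Zhu et al. (2019) | $kn^{24}L^{12}/\phi^8$ | $n^6L^2/\phi^2$ | yes |
| Zou and Gu (2019) | $kn^8L^{12}/\phi^4$ | $n^2L^2/\phi$ | yes |
| Oymak and Soltanolkotabi (2020)† | $n^4/\phi^4$ | $n/\phi$ | no |
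| Munteanu et al. (2022)†, paired initialization | $n^2/\phi^2$ | $n^2/\phi^2$ | no |
| **Theorem 3.3** | $kn^2L^{10}/\phi^4$ | $n/\phi$ | yes |
| **Theorem 3.7** | $kn^{3/2}L^{15}/\phi^7$ | not quantified | yes |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. For $W=(W_1,\dots,W_L)$, let $\|W\|_F^2=\sum_l\|W_l\|_F^2$. The entrywise product is denoted by $\circ$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A tilde on $O$ or $\Omega$ hides powers of $\Lambda=\log m$, where $m\ge3$ is the width. An event holds *with high probability* (w.h.p.) if it fails with probability at most $m^{-10}$.

## 2 Problem setup and algorithms

The training data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R^k$ for $i\in[n]$, with $n\ge2$. Let $\sigma(z)=\max\{z,0\}$ and $\sigma'(z)=\mathbf 1\{z>0\}$. The network computes
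$$
h_{0,i}=x_i,\qquad z_{l,i}(W)=W_lh_{l-1,i}(W),\qquad h_{l,i}(W)=\sigma(z_{l,i}(W)),
$$
and outputs $Vh_{L,i}(W)$. Here $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{k\times m}$. The residuals and the loss are
$$
r_i(W)=Vh_{L,i}(W)-y_i,\qquad r=(r_1,\dots,r_n),\qquad \mathcal L(W)=\frac1{2n}\|r(W)\|^2 .
$$

The entries of the initial matrices $W_l^0$ are $\mathcal N(0,2/m)$. Those of $V$ are $\mathcal N(0,1/k)$, as in the proofs of Zou and Gu. All entries are independent, and $V$ is not trained.

Let $D_{l,i}(W)=\operatorname{diag}(\sigma'(z_{l,i}(W)))$. We call its diagonal entries *gates*. Backpropagation uses the Jacobian $J=(J_1,\dots,J_n)$ given by
$$
J_i(W)\Delta=\sum_{j=1}^L VD_{L,i}(W)W_L\cdots W_{j+1}D_{j,i}(W)\,\Delta_j\,h_{j-1,i}(W). \tag{1}
$$
The two algorithms are
$$
\text{GD: } W^{t+1}=W^t-\frac\eta nJ(W^t)^\top r(W^t),\qquad
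\text{SGD: } W^{t+1}=W^t-\frac\eta B\sum_{i\in I_t}J_i(W^t)^\top r_i(W^t),
$$
where the $I_t$ are independent, uniformly random subsets of $[n]$ of size $B$.

Written without an argument, $z_{l,i}$, $h_{l,i}$ and $D_{l,i}$ refer to $W^0$. We also set $J^0=J(W^0)$.

## 3 Main theory

We use the data assumptions of Zou and Gu. The bound on the labels appears in their estimate of the initial loss.

**Assumption 3.1.** There is $\mu>0$ such that $\|x_i\|=1$, $(x_i)_d=\mu$ and $\|y_i\|\le1$ for all $i$.

**Assumption 3.2.** There is $\phi>0$ such that $\|x_i-x_{i'}\|\ge\phi$ whenever $i\ne i'$.

Define
$$\gamma=\min\{\phi,\mu,1/L\}.$$
The term $1/L$ appears because random ReLU layers contract angles. In comparisons we treat $\mu$ as a constant, as earlier work does. Throughout, $\epsilon\in(0,1)$ and $C_0$ is a sufficiently large absolute constant.

### 3.1 Training deep ReLU networks with GD

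**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold and that
$$
m\ge C_0\,kn^2L^6\gamma^{-4}\log^{10}m. \tag{2}
$$
Then, with probability at least $1-1/m$, GD with any step size $0<\eta\le ck/(mL)$ satisfies
$$
\mathcal L(W^t)\le\Big(1-\frac{c\,\eta\, mL^2\gamma}{kn\sqrt{\log m}}\Big)^t\mathcal L(W^0)\qquad\text{for all }t\ge0 .
$$
With $\eta=ck/(mL)$, the loss is at most $\epsilon$ after $O\big(\frac{n\sqrt{\log m}}{L\gamma}\log\frac{\log m}\epsilon\big)$ iterations.

**Remark 3.4.** We have $\gamma\ge\mu\phi/(2L)$. Up to logarithms, Theorem 3.3 therefore improves the width of Zou and Gu by a factor of at least $n^6L^2$, and their iteration count by at least $nL^2$. When $\phi\le1/L$, these factors are $n^6L^6$ and $nL^3$.

For $L=1$, the width is $\tilde\Omega(kn^2/\phi^4)$. This matches the exponent of $n$ in Munteanu et al. (2022) without pairing the neurons, although their dependence on $\phi$ is better.

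### 3.2 Extension to SGD

**Theorem 3.5.** Under the hypotheses of Theorem 3.3, let $1\le B\le n$ and $\eta=ck/(mL\log m)$. With probability at least $1-1/m$ over the initialization and the batches, SGD satisfies $\mathcal L(W^T)\le\epsilon$ at
$$
T=\Big\lceil \frac{Cn\log^{3/2}m}{L\gamma}\log\frac m\epsilon\Big\rceil .
$$

**Remark 3.6.** To reach expected loss $\epsilon$, Zou and Gu require width $\tilde\Omega(kn^{17}L^{12}/(B^4\phi^8))$ and, up to logarithms, $n^5/(B\phi^2)$ iterations. Both bounds in Theorem 3.5 are smaller for every $B$.

### 3.3 Subquadratic width with small steps

**Theorem 3.7.** Suppose that Assumptions 3.1 and 3.2 hold, that $L\ge2$, and that
$$
m\ge C_0\,kn^{3/2}L^8\gamma^{-7}\log^{12}m. \tag{3}
$$
With probability at least $1-1/m$, the following holds. For every $\epsilon$ there is $\eta_0>0$ such that GD with any $0<\eta\le\eta_0$ satisfies
$$
\mathcal L\big(W^{\lceil t_*/\eta\rceil}\big)\le\epsilon,\qquad\text{where}\quad t_*=\frac{Ckn\log^2m}{m\gamma^4}\log\frac{\log m}{\epsilon}.
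$$

**Remark 3.8.** The threshold $\eta_0$ comes from a compactness argument and may depend on the data, the initialization and $\epsilon$. Thus Theorem 3.7 bounds the training time $\eta T$, but it does not give a polynomial iteration count.

## 4 Proof of the main theory

### 4.1 Overview of the techniques

We work in the balls $\mathcal B(\tau)=\{W:\|W-W^0\|_F\le\tau\}$. For $1\le N\le n$, set
$$
\omega_0=\frac{8\sqrt\Lambda}\gamma,\qquad \kappa=\frac{c_1\gamma}{L^2\Lambda^{5/2}},\qquad \tau_N^2=\frac{c_2\kappa^3}{NL^2\Lambda}.
$$
The absolute constants $c_1,c_2$ are chosen small, and then $C_0$ is chosen large. The generic constants $C,c$ do not depend on these three. Each of (2) and (3) implies
$$
m\ge C_0\,knL^2\gamma^{-4}\Lambda^{10}, \tag{4}
$$
which we assume from now on. In particular, $\kappa m\ge Ckn\Lambda^2$. The lemmas of this section are proved in Appendix B.

**The initial Jacobian.** We first extend the sharp two-layer eigenvalue bound to deep networks, keeping the contribution of every layer. That depth can improve the conditioning of the kernel was observed by Liu et al. (2023b).

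**Lemma 4.1.** Under (2), w.h.p. $\|J^{0\top}a\|\ge\alpha\|a\|$ for all $a\in\mathbb R^{nk}$, and $\|J_i^0\|\le\beta$ for all $i$, where
$$\alpha^2=\frac{cmL^2\gamma}{k\sqrt\Lambda},\qquad \beta^2=\frac{CmL}k .$$

**Spectral control of activation changes.** Define $F_l(W)\in\{0,1\}^{m\times n}$ by
$$
F_l(W)_{\nu i}=\mathbf 1\big\{|(z_{l,i})_\nu|\le|(z_{l,i}(W)-z_{l,i})_\nu|\big\}.
$$
Where this entry is zero, the preactivation is nonzero and has its initial sign. Let $F_l^Q$ consist of the columns indexed by $Q\subseteq[n]$.

The analyses of Allen-Zhu et al. and of Zou and Gu count the ones in each column. Ignoring $L$, $\gamma$ and logarithms, this gives $\|F_l\|^2\lesssim mn\tau^{2/3}$ on $\mathcal B(\tau)$. At the radius we need, the next lemma replaces $n$ by $n^{1/3}$.

**Lemma 4.2.** Fix $Q\subseteq[n]$ with $|Q|\le N$. W.h.p., for all $W\in\mathcal B(\tau_N)$, $l\in[L]$ and $i\in Q$,
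$$
\|F_l^Q(W)\|^2\le\kappa m,\qquad\|h_{l,i}(W)-h_{l,i}\|\le CL\tau_N .
$$

The proof has two parts. First, even in a deep layer, neuron $\nu$ has a single radius $\rho_\nu$ that bounds its movement on all samples in $Q$, and $\|\rho\|=\tilde O(L\tau_N)$.

Second, we majorize the indicator of a small preactivation by a Gaussian bump and split the bump by frequency, as in classical large sieve arguments. The low frequencies have small amplitude. The high frequencies are almost uncorrelated across separated inputs.

Lemma 4.2 leads to the following substitute for semi-smoothness.

**Lemma 4.3.** Under (2), w.h.p., all $W,W'\in\mathcal B(\tau_n)$ satisfy
$$
\|J(W)-J^0\|\le\frac\alpha{100},\qquad \|r(W')-r(W)-J^0(W'-W)\|\le\frac\alpha{100}\|W'-W\|_F .
$$

**A gradient lower bound on a larger ball.** The gradient in the last hidden layer is a sum of outer products, each of a gate factor and a feature factor. When $L\ge2$, both families of factors are well conditioned at initialization. We show that perturbing one family alone is harmless, so only the product of the two perturbations has to be small.

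Let $\mathcal J(W)$ be the convex hull of all maps (1) obtained by allowing each gate with zero preactivation to take any value in $[0,1]$. This set is compact and contains $J(W)$.

**Lemma 4.4.** Let $L\ge2$ and $N=\lceil\sqrt n\rceil$. W.h.p., for all $W\in\mathcal B(\tau_N)$, $J\in\mathcal J(W)$ and $a\in\mathbb R^{nk}$,
$$
\|J^\top a\|\ge\alpha_1\|a\|,\qquad\text{where}\quad\alpha_1^2=\frac{cm\gamma^4}{k\Lambda^2}.
$$

### 4.2 Proof of Theorem 3.3

We use the telescoping bound on trajectory length of Zou and Gu (2019) and Oymak and Soltanolkotabi (2019).

**Step (i): the initial residual.** Lemma B.1 gives $\|r(W^0)\|^2\le Cn\Lambda$. Hence (2) implies
$$
\frac{\|r(W^0)\|^2}{\alpha^2\tau_n^2}\le\frac{Ckn^2L^6\Lambda^{10}}{c_1^3c_2\,m\gamma^4}\le\frac1{60^2}. \tag{5}
$$
Note that $\alpha\le\beta$. We choose the constant in the step size so that $\eta\beta^2\le1/2$.

**Step (ii): one step of GD.** Suppose that
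$$
\|W-W^0\|_F+3\|r(W)\|/\alpha\le\tau_n. \tag{6}
$$
Write $r=r(W)$, $g=J(W)^\top r$, $W^+=W-\eta g/n$ and $r^+=r(W^+)$. Lemmas 4.1 and 4.3 give
$$0.99\,\alpha\|r\|\le\|g\|\le1.01\sqrt n\,\beta\|r\|.$$
The step therefore has length at most $\|r\|/\alpha$, so $W^+\in\mathcal B(\tau_n)$. By Lemma 4.3,
$$
\Big\|r^+-r+\frac\eta nJ(W)g\Big\|\le0.02\,\alpha\frac\eta n\|g\|,\qquad \|r^+-r\|\le1.01\sqrt n\,\beta\frac\eta n\|g\| .
$$
Expanding the square gives
$$
\|r^+\|^2\le\|r\|^2-\frac\eta n(2-0.05-0.52)\|g\|^2\le\|r\|^2-\frac\eta n\|g\|^2\le\Big(1-\frac{\eta\alpha^2}{2n}\Big)\|r\|^2. \tag{7}
$$

**Step (iii): the iterates stay in the ball.** If $r\neq0$, then (7) gives
$$
\|r\|-\|r^+\|\ge\frac{\eta\|g\|^2}{2n\|r\|}\ge\frac\alpha3\|W^+-W\|_F .
$$
Thus $W^+$ again satisfies (6), and this is trivial if $r=0$. By (5), $W^0$ satisfies (6). So (7) holds at every iteration, which proves the theorem. ∎

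The same argument shows that GD started at any $W$ satisfying (6) converges to a zero of $r$ in $\mathcal B(\tau_n)$. This zero is within distance $3\|r(W)\|/\alpha$ of $W$.

## 5 Conclusions and future work

For deep ReLU networks on separated data, quadratic width suffices for GD and SGD to converge in a nearly linear number of iterations. With small steps, GD succeeds at width $\tilde\Omega(n^{3/2})$. We do not claim that either exponent is optimal. It remains open whether subquadratic width is compatible with a polynomial iteration count, and whether nearly linear width suffices in this setting.

## Appendix A. Proofs of the remaining theorems

### A.1 Proof of Theorem 3.5

We track the distance to the set of solutions, as Liu et al. (2023a) do for smooth models. Oymak and Soltanolkotabi (2019) used a related supermartingale to confine SGD.

Let $\mathcal S=\{W\in\mathcal B(\tau_n):r(W)=0\}$, and let $\delta(W)$ be the distance from $W$ to $\mathcal S$. By Section 4.2, $\mathcal S$ is nonempty and $\delta_0:=\delta(W^0)\le\tau_n/20$. Choose $W^*\in\mathcal S$ nearest to $W^0$, and set
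$$\Phi(W)=\delta(W)+\|W-W^*\|_F .$$
Then $\Phi(W^0)=2\delta_0$. We stop the process as soon as $\Phi>4\delta_0$. Points of $\mathcal S$ are fixed by SGD, so we may assume $\delta>0$ below.

**Step (i): an error bound.** Before stopping, $\|W-W^0\|_F\le5\delta_0\le\tau_n/4$. We claim that
$$
\delta\le3\|r\|/\alpha. \tag{8}
$$
If the right side is at most $\tau_n/2$, then (6) holds and Section 4.2 gives (8). Otherwise (8) follows from $\delta\le4\delta_0<\tau_n/2$.

**Step (ii): one step of SGD.** Write the step as $W^+=W-\xi$, and take expectations conditionally on $W$. Lemma 4.3 gives $\|J_i(W)\|\le2\beta$ and $\|r_i\|\le2\beta\delta$. Therefore
$$
\mathbb E\xi=\frac\eta nJ(W)^\top r,\qquad\|\xi\|_F\le4\eta\beta^2\delta,\qquad\mathbb E\|\xi\|_F^2\le\frac{4\eta^2\beta^2}n\|r\|^2 .
$$
Let $p=3\Lambda$, and choose the constant in $\eta$ so that $48p\eta\beta^2\le1$.

Take any $\bar W\in\mathcal S$ and put $a=\|W-\bar W\|_F$. Lemma 4.3 gives $\|J(W)(W-\bar W)-r\|\le0.02\,\alpha a$. Hence
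$$
\mathbb E\|W^+-\bar W\|_F^2\le a^2-\frac\eta n\big(\|r\|^2-0.04\,\alpha a\|r\|\big). \tag{9}
$$
Choosing $\bar W$ nearest to $W$ and using (8), we get
$$
\mathbb E\,\delta(W^+)^2\le\Big(1-\frac{\eta\alpha^2}{11n}\Big)\delta^2. \tag{10}
$$

**Step (iii): the process rarely stops.** By Jensen's inequality and $\sqrt{a^2+x}\le a+x/(2a)$, inequality (9) implies
$$
\mathbb E\|W^+-\bar W\|_F\le a-\frac\eta n\Big(\frac{\|r\|^2}{2a}-0.02\,\alpha\|r\|\Big).
$$
Apply this to the nearest solution and to $W^*$. Adding the two bounds and using (8) gives
$$\mathbb E\,\Phi(W^+)\le\Phi-\frac{\eta\|r\|^2}{3n\delta}.$$
Since $\delta\le\Phi$ and $\Phi$ is $2$-Lipschitz, the variable $Z=\Phi(W^+)/\Phi-1$ satisfies
$$
|Z|\le\frac1p,\qquad\mathbb EZ\le-\frac{\eta\|r\|^2}{3n\Phi^2},\qquad\mathbb EZ^2\le\frac{16\eta^2\beta^2\|r\|^2}{n\Phi^2}.
$$
It follows that $\mathbb E(1+Z)^p\le1+p\,\mathbb EZ+p^2\,\mathbb EZ^2\le1$. The stopped process $\Phi(W^t)^p$ is thus a nonnegative supermartingale. By the maximal inequality, stopping occurs with probability at most $2^{-p}\le m^{-2}$.

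Let $\mathcal E$ be the event that the process never stops. On this event $\mathcal L\le2\beta^2\delta^2$. Since $2\beta^2\delta_0^2\le m$, iterating (10) up to the stopping time gives
$$\mathbb E[\mathcal L(W^T)\mathbf 1_{\mathcal E}]\le m\,e^{-T\eta\alpha^2/(11n)}\le\epsilon/m^2$$
for the stated $T$. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 3.7

The passage to continuous time follows ideas of Davis et al. (2020), Bolte and Pauwels (2021), and Polaczyk and Cyranka (2022).

Let $N=\lceil\sqrt n\rceil$. Lemma B.1 and (3) give
$$
\frac{\|r(W^0)\|^2}{\alpha_1^2\tau_N^2}\le\frac{Ckn^{3/2}L^8\Lambda^{23/2}}{c_1^3c_2\,m\gamma^7}\le\frac14. \tag{11}
$$
Fix an initialization for which Lemmas B.1 and 4.4 hold. Suppose that the conclusion fails along a sequence $\eta\to0$.

Interpolate the iterates linearly on $[0,t_*+1]$, with one step taking time $\eta$. Freeze each curve when it first reaches the boundary of $\mathcal B(\tau_N)$. Gradients are bounded on this ball, so a subsequence of the curves converges uniformly to a Lipschitz curve $W(t)$. We study this curve up to the first time it reaches the boundary.

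Let $t$ be a time at which it is differentiable. At points near $W(t)$, the gates agree with those of $W(t)$ wherever the preactivation at $W(t)$ is nonzero. For fixed gates, (1) is continuous in $W$. Hence the gradients at nearby points are arbitrarily close to the compact convex set
$$\{J^\top r(W(t))/n:J\in\mathcal J(W(t))\}.$$
Difference quotients of $-W(t)$ are limits of averages of such gradients. Therefore $\dot W=-J^\top r/n$ for some $J\in\mathcal J(W(t))$.

For almost every $t$, each preactivation $z(t)$ is differentiable, with $\dot z=0$ if $z=0$. At such times $\frac d{dt}\sigma(z)=\theta\dot z$ for every permitted value $\theta$ of the gate. Induction over the layers gives $\dot r=J\dot W$ for all $J\in\mathcal J(W(t))$.

Lemma 4.4 gives $n\|\dot W\|_F\ge\alpha_1\|r\|$. So, almost everywhere,
$$
\frac d{dt}\frac{\|r\|^2}2=-n\|\dot W\|_F^2\le-\alpha_1\|r\|\,\|\dot W\|_F\le-\frac{\alpha_1^2}n\|r\|^2 .
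$$
The first inequality and (11) bound the length of the curve by $\|r(W^0)\|/\alpha_1\le\tau_N/2$. Thus the limit curve never reaches the boundary, and the approximating curves are not frozen for small $\eta$.

The second inequality gives $\mathcal L(W(t_*))\le C\Lambda e^{-2\alpha_1^2t_*/n}\le\epsilon/2$. Along the subsequence, $W^{\lceil t_*/\eta\rceil}\to W(t_*)$. This is a contradiction. ∎

## Appendix B. Proofs of the lemmas in Section 4

### B.1 Auxiliary statements

We use three standard inequalities (Tropp, 2012; Vershynin, 2018).

- **Matrix Chernoff.** Let $A$ have at most $m$ columns and independent rows of squared norm at most $R$. Let $\Sigma=\mathbb EA^\top A$. W.h.p., $\|A\|^2\le C(\|\Sigma\|+R\Lambda)$. If $\lambda_{\min}(\Sigma)\ge CR\Lambda$, then w.h.p. $\lambda_{\min}(A^\top A)\ge\lambda_{\min}(\Sigma)/2$.
- **Hanson–Wright.** For a standard Gaussian vector $g$, we have $|g^\top Ag-\operatorname{tr}A|\le C(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$.
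- **Chevet's inequality with Gaussian concentration.** Let $G$ be a standard Gaussian matrix with $a$ rows, and let $T$ be a subset of the unit ball. Then $\sup_{v\in T}\|Gv\|\le\sqrt a+\mathbb E\sup_{v\in T}\langle g,v\rangle+t$ with probability at least $1-e^{-t^2/2}$.

When treating a layer, we condition on the earlier layers and assume the estimates that involve only those layers. Lemmas B.1–B.5 are proved in Appendix C.

**Lemma B.1.** W.h.p., $\|r(W^0)\|^2\le Cn\Lambda$, and for all $0\le l\le L$ and $i\ne i'$,
$$
\frac12\le\|h_{l,i}\|\le2,\qquad\frac{|\langle h_{l,i},h_{l,i'}\rangle|}{\|h_{l,i}\|\|h_{l,i'}\|}\le1-\frac{\gamma^2}{16}.
$$

For a fixed layer $l$, put $\zeta_{\nu i}=\sqrt{m/2}\,(z_{l,i})_\nu/\|h_{l-1,i}\|$. Given the earlier layers, the rows $\zeta_\nu$ are independent copies of a centered Gaussian vector $\zeta\in\mathbb R^n$ with
$$
\operatorname{Var}\zeta_i=1,\qquad\operatorname{Var}(\zeta_{i'}\mid\zeta_i)\ge\gamma^2/16\quad(i\ne i'). \tag{12}
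$$

The two bounds in the next lemma are known (Song, 2026; Becchetti et al., 2026). We include a short proof that uses the same tool as Lemma B.3.

**Lemma B.2.** Under (12), $\mathbb E\,\sigma'(\zeta)\sigma'(\zeta)^\top\succeq c\,\omega_0^{-1}I$ and $\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top\succeq c\,\omega_0^{-3}I$.

**Lemma B.3.** Fix $Q$ with $|Q|\le N$. W.h.p., for every $l$ and every $\rho\in[0,\infty)^m$ with $\|\rho\|^2\le c\kappa^3/N$, the matrix $(\mathbf 1\{|(z_{l,i})_\nu|\le\rho_\nu\})_{\nu\in[m],\,i\in Q}$ has squared norm at most $\kappa m$.

For $1\le j\le l\le L$, define
$$
P_{l,j,i}=D_{l,i}W_l^0\cdots D_{j+1,i}W_{j+1}^0,\qquad M_{l,j,i}=P_{l,j,i}D_{j,i},
$$
where $P_{l,l,i}=I$. The next lemma is a version of the product estimates of Allen-Zhu et al. (2019).

**Lemma B.4.** W.h.p., every $P_{l,j,i}$ has norm at most $C\sqrt L$ and columns of norm at most $C$. This remains true, simultaneously, for all ways of replacing at most $m/(L^2\Lambda)$ gates per layer by numbers in $[0,1]$.

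Let $\|v\|_{*,l}$ be the least $\ell_1$ norm of a coefficient vector that expresses $v$ in terms of the columns of the matrices $P_{l,j,i}$, for $j\le l$ and $i\in[n]$. Since $P_{l,l,i}=I$, we have $\|v\|_{*,l}\le\|v\|_1$.

**Lemma B.5.** W.h.p., the following hold for all $1\le j\le l<L$, $v\in\mathbb R^m$, $R\subseteq[m]$ and maps $\pi:[m]\to[n]$.

(a) The matrix whose row $\nu$ is row $\nu$ of $W_{l+1}^0M_{l,j,\pi(\nu)}$ has norm at most $C\sqrt{L\Lambda}$.

(b) $\|(W_{l+1}^0v)_R\|^2\le C\Lambda\big(|R|\,\|v\|^2+\|v\|_{*,l}^2\big)/m$.

(c) $\|Vv\|^2\le C\Lambda\big(\|v\|^2+\|v\|_{*,L}^2/k\big)$. This part also holds when $L=1$.

### B.2 Proof of Lemma 4.1

The $(i,i')$ block of $J^0J^{0\top}$ is
$$\sum_j\langle h_{j-1,i},h_{j-1,i'}\rangle\, VM_{L,j,i}M_{L,j,i'}^\top V^\top.$$
Fix $j,i,i'$, and write $A_l=M_{l,j,i}M_{l,j,i'}^\top$ and $t_l=\frac2m\operatorname{tr}A_l$. Lemma B.4 gives $\|A_l\|\le CL$, $\|A_l\|_F\le C\sqrt{Lm}$ and $|t_l|\le C$.

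Let $\Gamma^l=2\,\mathbb E\,\sigma'(\zeta)\sigma'(\zeta)^\top$, computed for layer $l$ given the earlier layers. Its entries lie in $[0,1]$ and its diagonal entries equal $1$. By Hoeffding's inequality, w.h.p. $\frac2m\operatorname{tr}(D_{l,i}D_{l,i'})$ is within $C\sqrt{\Lambda/m}$ of $\Gamma^l_{ii'}$. For $l=j$, this quantity is $t_j$.

For $l>j$, let $w_\nu^\top$ be the rows of $W_l^0$. Then
$$t_l=\frac2m\sum_\nu(D_{l,i}D_{l,i'})_{\nu\nu}\,w_\nu^\top A_{l-1}w_\nu .$$
By Hanson–Wright, w.h.p. every $w_\nu^\top A_{l-1}w_\nu$ is within $C\sqrt{L\Lambda/m}$ of $t_{l-1}$. Hence $|t_l-\Gamma^l_{ii'}t_{l-1}|\le C\sqrt{L\Lambda/m}$.

Next apply Hanson–Wright to $a^\top VA_LV^\top b$, for $a,b$ in a $1/4$-net of the unit sphere of $\mathbb R^k$. This gives $\|\frac{2k}mVA_LV^\top-t_LI\|\le C\sqrt{kL\Lambda/m}$. Altogether,
$$
\Big\|\frac{2k}mVA_LV^\top-\Big(\prod_{l=j}^L\Gamma^l_{ii'}\Big)I\Big\|\le CL^{3/2}\sqrt{\frac{k\Lambda}m}. \tag{13}
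$$
Taking $i=i'$ yields
$$\|VM_{L,j,i}\|\le C\sqrt{m/k}, \tag{14}$$
and therefore $\|J_i^0\|^2\le CmL/k$.

Let $H^{j}$ be the Gram matrix of $h_{j,1},\dots,h_{j,n}$, and set
$$K=\sum_{j=1}^LH^{j-1}\circ\Gamma^j\circ\cdots\circ\Gamma^L.$$
By (13), $\|\frac{2k}mJ^0J^{0\top}-K\otimes I_k\|\le CnL^{5/2}\sqrt{k\Lambda/m}$.

Lemma B.2 gives $\Gamma^l\succeq\lambda I$ with $\lambda=c/\omega_0\le1/L$. With $s=L-j+1$, the Schur product theorem gives
$$
\Gamma^j\circ\cdots\circ\Gamma^L=(\Gamma^j-\lambda I)\circ\cdots\circ(\Gamma^L-\lambda I)+\big(1-(1-\lambda)^s\big)I\succeq\frac{s\lambda}2I .
$$
The diagonal entries of $H^{j-1}$ are at least $1/4$, so $K\succeq L^2\lambda I/16$. Under (2), the approximation error is at most half of this. ∎

### B.3 Proof of Lemma 4.2

The following lemma applies both to finite differences and to derivatives of the network.

**Lemma B.6.** Assume the conclusions of Lemmas B.4 and B.5. Let $Q\subseteq[n]$, $0\le l\le L$ and $W,W'\in\mathcal B(\tau_N)$. Suppose that $\|h_{j,i}(W)\|\le3$ for $j\le l$ and $i\in Q$.

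For $1\le j\le l$ and $i\in Q$, let $\tilde D_{j,i}$ be diagonal with entries in $[0,1]$. Let $E_j\in\{0,1\}^{m\times Q}$ mark the gates where $\tilde D_{j,i}$ differs from $D_{j,i}$, and suppose that $\|E_j\|^2\le4\kappa m$. For any $\Delta$, define
$$
q_{0,i}=0,\qquad p_{j,i}=W_j'q_{j-1,i}+\Delta_jh_{j-1,i}(W),\qquad q_{j,i}=\tilde D_{j,i}p_{j,i},
$$
and let $(\rho_j)_\nu=\max_{i\in Q}|(p_{j,i})_\nu|$. Then
$$
\|q_{j,i}\|\le CL\|\Delta\|_F\quad(j\le l),\qquad\|\rho_j\|\le CL\sqrt\Lambda\,\|\Delta\|_F\quad(j\le\min\{l+1,L\}).
$$

*Proof.* Put $U_j=W_j'-W_j^0$ and $u_{j,i}=U_jq_{j-1,i}+\Delta_jh_{j-1,i}(W)$, so that $p_{j,i}=W_j^0q_{j-1,i}+u_{j,i}$. Let $b=\max_{j\le l,\,i\in Q}\|q_{j,i}\|$ and
$$
S=\sum_j\big(b\|U_j\|_F+3\|\Delta_j\|_F\big)\le\sqrt L\,\big(b\tau_N+3\|\Delta\|_F\big).
$$
Each column of $E_j$ has at most $4\kappa m\le m/(L^2\Lambda)$ ones. Unrolling the recursion and applying Lemma B.4 to the modified gates gives $b\le C\sqrt LS$. Since $L\tau_N\le\sqrt{c_2}$ is small, we obtain
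$$b\le CL\|\Delta\|_F,\qquad S\le C\sqrt L\|\Delta\|_F .$$

Now unroll the recursion with the initial gates instead. This gives $q_{j,i}=q'_{j,i}+q''_{j,i}$, where
$$
q'_{j,i}=\sum_{s\le j}M_{j,s,i}u_{s,i},\qquad q''_{j,i}=\sum_{s\le j}P_{j,s,i}(\tilde D_{s,i}-D_{s,i})p_{s,i}. \tag{15}
$$
We have $\|q'_{j,i}\|\le C\sqrt LS$ and $\|(\tilde D_{s,i}-D_{s,i})p_{s,i}\|_1\le(E_s^\top\rho_s)_i$. Consequently
$$
\|q''_{j,i}\|\le CL\|\Delta\|_F,\qquad\Big(\sum_{i\in Q}\|q''_{j,i}\|_{*,j}^2\Big)^{1/2}\le2\sqrt{\kappa m}\sum_{s\le j}\|\rho_s\|. \tag{16}
$$

To bound $\rho_{j+1}$, let $\pi(\nu)$ be a sample attaining the maximum in $(\rho_{j+1})_\nu$. Write
$$p_{j+1,i}=u_{j+1,i}+W_{j+1}^0q'_{j,i}+W_{j+1}^0q''_{j,i}.$$
For each of these three terms, form the vector whose coordinate $\nu$ is taken at sample $i=\pi(\nu)$. We bound the three vectors in turn. Only the first is present when $j=0$.

1. The first vector has norm at most $S$, by Cauchy–Schwarz in each row.

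2. Let $A_s$ be the matrix of Lemma B.5(a) built from $W^0_{j+1}M_{j,s,\pi(\nu)}$. By Cauchy–Schwarz in each row, the second vector has norm at most
$$\sum_{s\le j}\big(b\|A_sU_s\|_F+3\|A_s\Delta_s\|_F\big)\le C\sqrt{L\Lambda}\,S.$$

3. The sets $R_i=\pi^{-1}(i)$ partition $[m]$. By Lemma B.5(b), the third vector has squared norm at most
$$C\Lambda\max_i\|q''_{j,i}\|^2+\frac{C\Lambda}m\sum_{i\in Q}\|q''_{j,i}\|_{*,j}^2.$$

Together with (16), these bounds give
$$
\|\rho_{j+1}\|\le CL\sqrt\Lambda\,\|\Delta\|_F+C\sqrt{\kappa\Lambda}\sum_{s\le j}\|\rho_s\| .
$$
For small $c_1$ we have $CL\sqrt{\kappa\Lambda}\le1/2$, and induction on $j$ finishes the proof. ∎

We use Lemma B.6 in two ways.

- **Differences.** Take $\Delta=W'-W$, and let $\tilde D_{j,i}$ hold the slopes of the chords of $\sigma$ between $z_{j,i}(W)$ and $z_{j,i}(W')$. Where the endpoints coincide, use the initial gate. Then $p_{j,i}$ and $q_{j,i}$ are the differences of the preactivations and of the features. Entrywise, $E_j\le F_j^Q(W)+F_j^Q(W')$.
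- **Derivatives.** Take $W'=W$ and $\tilde D_{j,i}=D_{j,i}(W)$. Then $Vq_{L,i}=J_i(W)\Delta$ and $E_j\le F_j^Q(W)$.

For nonnegative matrices, entrywise domination implies domination of operator norms.

*Proof of Lemma 4.2.* Suppose that $\|F_j^Q(W)\|^2\le\kappa m$ for all $j\le l$, where $l<L$. This is vacuous for $l=0$. Apply Lemma B.6 to the difference between $W^0$ and $W$, with base point $W^0$. It gives
$$\|\rho_{l+1}\|^2\le CL^2\Lambda\tau_N^2=Cc_2\kappa^3/N.$$
For small $c_2$, Lemma B.3 then yields $\|F_{l+1}^Q(W)\|^2\le\kappa m$. This completes the induction. A final application with $l=L$ bounds the change in the features. ∎

### B.4 Proof of Lemma 4.3

By Lemmas 4.2 and B.1, Lemma B.6 applies with $Q=[n]$, $N=n$ and $l=L$, both to differences and to derivatives. In either case we must bound $\sum_i\|Vq_{L,i}-J_i^0\Delta\|^2$. By (15),
$$
Vq_{L,i}-J_i^0\Delta=\sum_sVM_{L,s,i}\Big[U_sq_{s-1,i}+\Delta_s\big(h_{s-1,i}(W)-h_{s-1,i}\big)\Big]+Vq''_{L,i}.
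$$
By (14), Lemma 4.2 and Lemma B.6, the sum over $s$ has norm at most $C\sqrt{m/k}\,L^{3/2}\tau_n\|\Delta\|_F$.

For the last term we use Lemma B.5(c), inequality (16), and the bound $\sum_s\|\rho_s\|\le CL^2\sqrt\Lambda\|\Delta\|_F$. The result is
$$
\sum_i\|Vq_{L,i}-J_i^0\Delta\|^2\le\frac{Cm}k\Big(nL^3\tau_n^2+\frac{knL^2\Lambda}m+\kappa L^4\Lambda^2\Big)\|\Delta\|_F^2 .
$$
The third term in parentheses dominates the other two, and it equals $c_1L^2\gamma/\sqrt\Lambda$. For small $c_1$, the right side is at most $10^{-4}\alpha^2\|\Delta\|_F^2$. ∎

### B.5 Proof of Lemma 4.4

**The two factors at initialization.** Let
$$
G=[D_{L,1}V^\top,\dots,D_{L,n}V^\top]\in\mathbb R^{m\times nk},\qquad H=[h_{L-1,1},\dots,h_{L-1,n}]\in\mathbb R^{m\times n}.
$$

Row $\nu$ of $G$ is $\sigma'(\zeta_\nu)\otimes v_\nu$, where $v_\nu$ is column $\nu$ of $V$. Rotational symmetry and $\mathbb E\|v_\nu\|^4\le3$ give $\mathbb E[v_\nu v_\nu^\top\mathbf 1\{\|v_\nu\|\le2\}]\succeq I/(4k)$. Replace the rows with $\|v_\nu\|>2$ by zero. The remaining rows have squared norm at most $4n$.

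Since $L\ge2$, the rows of $H$ are $\sqrt{2/m}\,\sigma(\zeta_\nu)$ for layer $L-1$, up to column scalings in $[1/2,2]$. Replace the rows with $\|\zeta_\nu\|_\infty>C\sqrt\Lambda$ by zero. This changes $\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top$ by at most $1/m$ in norm, and the remaining rows satisfy $\|\sigma(\zeta_\nu)\|^2\le Cn\Lambda$.

Replacing rows by zero can only decrease singular values. Lemma B.2, matrix Chernoff and (4) therefore show that, w.h.p., the original matrices have full column rank and their pseudoinverses satisfy
$$
\|G^+\|^2\le Ck\omega_0/m,\qquad\|H^+\|^2\le C\omega_0^3. \tag{17}
$$

**The perturbations.** Partition $[n]$ into at most $N$ sets $Q$ of size at most $N$, and apply Lemma 4.2 to each of them. Fix $W\in\mathcal B(\tau_N)$ and $J\in\mathcal J(W)$.

Let $A\in\mathbb R^{nk\times n}$ be block diagonal with blocks $a_i\in\mathbb R^k$. The component of $J^\top a$ in the last hidden layer is $\tilde GA\tilde H^\top$. Here $\tilde H$ has columns $h_{L-1,i}(W)$ and $\tilde G$ has blocks $\tilde D_iV^\top$. The gates $\tilde D_i$ lie in $[0,1]$ and equal the initial gates wherever $F_L(W)$ is zero.

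Set $X=G^+(\tilde G-G)$ and $Y=H^+(\tilde H-H)$. Let $X_Q$ consist of the column blocks of $X$ indexed by $Q$. For a unit vector $u$ with entrywise absolute value $|u|$, Lemma B.5(c) gives
$$
\sum_{i\in Q}\|V(\tilde D_i-D_{L,i})u\|^2\le C\Lambda\Big(N+\frac{\big\|F_L^Q(W)^\top|u|\big\|^2}k\Big)\le\frac{C\Lambda\kappa m}k .
$$
Hence $\|X_Q\|^2\le C\Lambda\kappa\omega_0\le1/16$, and summing over the sets gives $\|X\|^2\le N/16$. Each column of $Y$ satisfies
$$\|Y_i\|^2\le C\omega_0^3L^2\tau_N^2\le\frac1{64N}.$$

**The product.** We have
$$
G^+\big(\tilde GA\tilde H^\top\big)H^{+\top}=(I+X)A(I+Y)^\top=A+XA+(I+X)AY^\top .
$$
Because $A$ is block diagonal,
$$
\|XA\|_F^2=\sum_i\|X_{\{i\}}a_i\|^2\le\frac{\|a\|^2}{16},\qquad\|AY^\top\|_F^2=\sum_i\|a_i\|^2\|Y_i\|^2\le\frac{\|a\|^2}{64N}.
$$
Also $\|A\|_F=\|a\|$ and $\|I+X\|\le2\sqrt N$. The product therefore has Frobenius norm at least $\|a\|/2$. By (17),
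$$\|J^\top a\|^2\ge\|\tilde GA\tilde H^\top\|_F^2\ge\frac{cm}{k\omega_0^4}\|a\|^2,$$
which is the stated bound. ∎

## Appendix C. Proofs of the auxiliary lemmas

### C.1 Proof of Lemma B.1

Fix $i,i'$, and let $s_l$ be the cosine of the angle between $h_{l,i}$ and $h_{l,i'}$. Given the earlier layers, the ratio $\langle h_{l,i},h_{l,i'}\rangle/(\|h_{l-1,i}\|\|h_{l-1,i'}\|)$ has mean $f(s_{l-1})$, where
$$f(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)\,s}\pi .$$
By Bernstein's inequality, w.h.p. all these ratios, including those with $i=i'$, are within $\varepsilon=C\sqrt{\Lambda/m}$ of their means. By (4), we may assume $3L\varepsilon\le\gamma^2/16$. This gives the bounds on the norms, and also $s_l\le f(s_{l-1})+3\varepsilon$.

We have $f(1)=1$ and $f'(s)=1-\arccos(s)/\pi\in[0,1]$. Since $\arccos(1-t)\le\pi\sqrt{t/2}$,
$$t\big(1-\sqrt{t/2}\big)\le1-f(1-t)\le t .$$
Start from $t_0=\gamma^2/4$ and put $t_l=1-f(1-t_{l-1})$. For $l\le L$, we get $t_l\ge t_0(1-L\gamma/\sqrt8)\ge\gamma^2/8$.

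For $i\ne i'$ we have $s_0\le1-t_0$. As $f$ is increasing and $1$-Lipschitz,
$$s_l\le1-t_l+3l\varepsilon\le1-\gamma^2/16.$$
In the other direction, $s_l\ge0$ for $l\ge1$, and $s_0\ge-1+2\mu^2$.

Finally, $Vh_{L,i}\sim\mathcal N(0,\|h_{L,i}\|^2I/k)$ given the hidden layers. So w.h.p. $\|r_i(W^0)\|^2\le C\Lambda$ for all $i$. ∎

### C.2 Proofs of Lemmas B.2 and B.3

Call a real function $\psi$ *high-pass* if
$$\psi(t)=\int_{|\omega|\ge\omega_0}e^{\mathrm i\omega t}\hat\psi(\omega)\,d\omega\quad\text{with}\quad\int|\hat\psi|\le1.$$
Such a function satisfies $|\psi|\le1$. By (12) and the formula for the Gaussian characteristic function,
$$
\big|\mathbb E[\psi(\zeta_{i'})\mid\zeta_i]\big|\le e^{-\omega_0^2\gamma^2/32}=m^{-2}\qquad(i\neq i'). \tag{18}
$$
Since $n\le m$ and the standard normal density $\varphi$ is at most $1$, it follows that
$$
\|\mathbb E\,\psi(\zeta)\psi(\zeta)^\top\|\le\int\psi^2\,dt+\frac1m. \tag{19}
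$$

*Proof of Lemma B.2.* The functions
$$
\psi_1(t)=\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\sin(\omega t)\,d\omega,\qquad\psi_2(t)=-\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\cos(\omega t)\,d\omega
$$
are high-pass. By Plancherel's theorem, both have squared integral $\pi/\omega_0$.

Let $\chi(\omega)=\int_0^\infty\sin(\omega t)\varphi(t)\,dt$. Two integrations by parts give $|\chi(\omega)-\varphi(0)/\omega|\le1/(2\omega^2)$. Since $\omega_0\ge8$,
$$
\mathbb E\,\sigma'(\zeta_i)\psi_1(\zeta_i)=\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\chi\ge\frac c{\omega_0},\qquad
\mathbb E\,\sigma(\zeta_i)\psi_2(\zeta_i)=\frac{\chi(\omega_0)-\chi(2\omega_0)}{\omega_0}\ge\frac c{\omega_0^2}.
$$
For a unit vector $a$, inequalities (18) and (19) give
$$
\mathbb E\,\langle a,\sigma'(\zeta)\rangle\langle a,\psi_1(\zeta)\rangle\ge\frac c{\omega_0}-\frac1m,\qquad\mathbb E\,\langle a,\psi_1(\zeta)\rangle^2\le\frac\pi{\omega_0}+\frac1m .
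$$
By (4), $m$ is much larger than $\omega_0^2$. Cauchy–Schwarz now yields $\mathbb E\langle a,\sigma'(\zeta)\rangle^2\ge c/\omega_0$. The same argument with $\sigma$ and $\psi_2$ yields $c/\omega_0^3$. ∎

*Proof of Lemma B.3.* Fix a cutoff $\omega_1\ge\omega_0$. For $\theta>0$,
$$e^{-t^2/(2\theta^2)}=\int e^{\mathrm i\omega t}\,\theta\varphi(\theta\omega)\,d\omega .$$
Let $\psi_\theta$ be the part of this integral over $|\omega|\ge\omega_1$. It is high-pass, and $\int\psi_\theta^2\le\sqrt\pi\,\theta$ by Plancherel. The remaining part has absolute value at most $\omega_1\theta$. Hence
$$
\mathbf 1\{|t|\le\theta\}\le2e^{-t^2/(2\theta^2)}\le2\omega_1\theta+2\psi_\theta(t). \tag{20}
$$

Let $\Theta=\{2^{-s}/\omega_1:0\le s\le\lceil\log_2m\rceil\}$, and let $\Psi_\theta=(\psi_\theta(\zeta_{\nu i}))_{\nu\in[m],\,i\in Q}$. By (19) and matrix Chernoff, w.h.p.
$$
\sum_{\theta\in\Theta}\|\Psi_\theta\|^2\le C\sum_{\theta\in\Theta}(m\theta+N\Lambda)\le C\Big(\frac m{\omega_1}+N\Lambda^2\Big). \tag{21}
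$$
This event does not depend on $\rho$.

Given $\rho$, let $F$ be the matrix in the lemma and put $t_\nu=\sqrt{2m}\,\rho_\nu$. Then $F_{\nu i}\le\mathbf 1\{|\zeta_{\nu i}|\le t_\nu\}$. Build a matrix $\Psi$ row by row.

- If $t_\nu>1/\omega_1$, let row $\nu$ of $\Psi$ be zero.
- Otherwise let $\theta_\nu$ be the least element of $\Theta$ with $\theta_\nu\ge t_\nu$, and take row $\nu$ from $\Psi_{\theta_\nu}$. Note that $\theta_\nu\le2t_\nu+1/(m\omega_1)$.

In both cases,
$$0\le F_{\nu i}\le4\omega_1t_\nu+2/m+2\Psi_{\nu i}.$$
This is trivial in the first case and follows from (20) in the second. Moreover, $\|\Psi\|^2\le\sum_\theta\|\Psi_\theta\|^2$. By (21),
$$
\|F\|^2\le C\Big(Nm\,\omega_1^2\|\rho\|^2+\frac m{\omega_1}+N\Lambda^2\Big).
$$
Choose $\omega_1=3C/\kappa$, which is at least $\omega_0$. By (4) and the hypothesis on $\rho$, each of the three terms contributes at most $\kappa m/3$. ∎

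### C.3 Proof of Lemma B.4

The norms in question are convex in the gates of each layer separately. It therefore suffices to prescribe, in each layer, values in $\{0,1\}$ on a set of $s_0=\lfloor m/(L^2\Lambda)\rfloor$ gates. There are at most $(2m)^{s_0L}\le e^{2m/L}$ such prescriptions. Fix one, call the resulting product $\tilde P$, and fix a unit vector $v$.

Replacing a row $w$ by $-w$ reverses its gate and preserves $\langle w,v'\rangle^2$ for every fixed $v'$. So, given the earlier layers, one layer multiplies the squared norm of the propagated vector by a factor stochastically dominated by
$$Z=\frac2m\sum_\nu b_\nu g_\nu^2 .$$
Here the $g_\nu$ are standard Gaussian, $b_\nu=1$ on the prescribed set, the other $b_\nu$ are Bernoulli$(1/2)$, and all these variables are independent.

We have $\mathbb EZ=1+s_0/m$. For $p=m/(8L)$,
$$\mathbb EZ^p\le\mathbb Ee^{p(Z-1)}\le\exp(ps_0/m+Cp^2/m).$$
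Multiplying over the layers gives $\mathbb E\|\tilde Pv\|^{2p}\le e^{Cm/L}$. For a large constant $C'$, Markov's inequality yields $\mathbb P(\|\tilde Pv\|>C')\le e^{-10m/L}$.

Split the coordinates into $L$ blocks of size at most $2m/L$. The unit sphere of each block has a $1/2$-net of size at most $5^{2m/L}$. Take a union bound over these nets, the prescriptions and the indices $l,j,i$. W.h.p., every $\tilde P$ has norm at most $2C'$ on every block. Both assertions follow. ∎

### C.4 Proof of Lemma B.5

(a) Fix $\pi$, and call the matrix $A$. Given the earlier layers, its rows are independent Gaussian vectors. For unit vectors $a,b$, the variable $a^\top Ab$ is centered Gaussian with variance at most $CL/m$, by Lemma B.4. It exceeds $C'\sqrt{L\Lambda}$ with probability at most $e^{-cC'^2m\Lambda}$. A union bound over the $n^m$ maps $\pi$ and two $1/4$-nets of size $9^m$ proves (a).

(b) and (c). For an integer $a\ge1$, let
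$$T=\{v:\|v\|\le1,\ \|v\|_{*,l}\le\sqrt a\}.$$
The norm $\|\cdot\|_{*,l}$ is generated by at most $nLm\le m^3$ vectors, each of norm at most $C$. Hence $\mathbb E\sup_{v\in T}\langle g,v\rangle\le C\sqrt{a\Lambda}$.

Let $G$ be an independent $a\times m$ standard Gaussian matrix. By Chevet's inequality and homogeneity,
$$\|Gv\|\le C\sqrt\Lambda\,\big(\sqrt a\,\|v\|+\|v\|_{*,l}\big)\quad\text{for all }v,$$
with failure probability at most $m^{-20a}$. For (b), apply this to the rows in $R$ of $\sqrt{m/2}\,W_{l+1}^0$, and take a union bound over $R$ and $l$. For (c), apply it to $\sqrt k\,V$. ∎

## References

- Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. ICML; arXiv:1811.03962.
- Becchetti, L., Russo, M. and Skorupinski, R. (2026). Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
- Bolte, J. and Pauwels, E. (2021). Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*.
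- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*.
- Du, S. S., Zhai, X., Póczos, B. and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. ICLR.
- Karhadkar, K., Murray, M. and Montúfar, G. (2024). Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
- Li, Y. and Liang, Y. (2018). Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS.
- Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D. and Ma, Y.-A. (2023a). Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601.
- Liu, C. et al. (2023b). Better NTK conditioning: a free lunch from (ReLU) nonlinear activation in wide neural networks. arXiv:2305.08813.
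- Munteanu, A., Omlor, S., Song, Z. and Woodruff, D. P. (2022). Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML; arXiv:2206.12802.
- Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML; arXiv:2101.09612.
- Noy, A., Xu, Y., Aflalo, Y., Zelnik-Manor, L. and Jin, R. (2021). A convergence theory towards practical over-parameterized deep neural networks. arXiv:2101.04243.
- Oymak, S. and Soltanolkotabi, M. (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML; arXiv:1812.10004.
- Oymak, S. and Soltanolkotabi, M. (2020). Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
- Polaczyk, B. and Cyranka, J. (2022). Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052.
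- Song, Z. (2026). Preprint on the smallest eigenvalue of the ReLU derivative Gram matrix, as reported in Remark 4.7 of Becchetti et al. (2026).
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Tsipory, M., Gaash, O., Harel, I., Srebro, N. and Soudry, D. (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zou, D. and Gu, Q. (2019). An improved analysis of training over-parameterized deep neural networks. NeurIPS; arXiv:1906.04688.
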